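# WHEN THE ESTIMATES IN FINITE DIMENSIONAL DYNAMIC STOCHASTIC APPROXIMATION HAVE A LIMIT

Claude

*Autonomous unpublished manuscript*

In Ruppert's dynamic Robbins-Monro procedure the root at time $n$ is $\langle\beta,U(s_n)\rangle$, and $\beta$ is estimated recursively by $\beta_n$. We ask for which bounded maps $U$ into $R^k$ the estimates have some limit, with probability 1, whatever the covariates $s_n$. For gains that are square summable but not summable, this holds for all regression functions and errors admitted by Ruppert exactly when it holds in the linear case without errors. For $k=2,3$ we give a topological necessary and sufficient condition. For $k=4$ finer properties matter. With two regression lines in the usual dummy coding, a limit is guaranteed exactly when the range of the covariate is porous. With a cubic polynomial on the Cantor set of ratio $r$, it is guaranteed exactly when $r<1/3$. A convergent nonrandom covariate sequence guarantees a limit for polynomials of degree 1 or 2, but for no higher degree.

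*Key words and phrases.* Stochastic approximation, changing root, products of projections, porous set, geometric phase.

## 1. Introduction.

An operator who controls a process by stochastic approximation is also building a calibration curve. It gives, for each value $s$ of an uncontrolled covariate, the setting currently believed to be correct. If some values of $s$ are rare, the curve may never be learned completely. But the true curve is fixed and the corrections shrink, so the operator may at least expect the fitted curve to settle down. This paper examines that expectation.

In the procedure of Ruppert (1979) the correct setting is $\theta_n=\langle\beta,U(s_n)\rangle$. The setting used is $X_n=\langle\beta_n,U(s_n)\rangle$, and after the response $Y_n$ is observed,
$$\beta_{n+1}=\beta_n-a_nY_nU(s_n).$$
Ruppert proves that $\|\beta_n-\beta\|$ converges (his Lemma 3.1), and that $\beta_n\to\beta$ under further conditions which require the covariates to vary enough (his Theorem 4.2). In his Example 4.9 the vectors $U(s_n)$ travel round a circle, and so does $\beta_n$. We ask which property of the set of available vectors $U(s)$ excludes such motion, whatever the order in which they occur.

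Theorem 3.2 reduces the question, for bounded $U$ in any finite dimension, to one about products of orthogonal projections. Either $\beta_n$ always converges almost surely, or some nonrandom covariate sequence makes it diverge almost surely, from almost every starting point, with a linear regression function.

One might guess that divergence needs a continuum of covariate values. This is right for polynomials of degree 1 or 2, and it follows from a complete criterion for two or three parameters (Theorem 4.1). With four parameters there is a second mechanism. When two zeros of the error function are led round a closed path, the error function comes back slightly rotated. The angle is of the order of the area enclosed, while the loss of length is at most of the order of the sum of the squared steps. Comparing the two leads to the porosity criterion of Theorem 5.4 and the threshold $1/3$ of Corollary 5.7.

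The closest earlier work concerns products of projections without errors. For finitely many subspaces of $R^k$ every such product converges (Práger (1960), Amemiya and Andô (1965)). Quantitative forms are due to Kirchheim, Kopecká and Müller (2009) and Güntürk and Thao (2023); see also Bauschke and Tung (2026). Eskandari and Moslehian (2026) study products whose order is restricted. Vladimirov, Elsner and Beyn (2000) relate convergence of matrix products to the existence of suitable norms. Here the family may be infinite and the order is free. In system identification, weighted least squares is known to have a limit without excitation (Guo (1996)), and Yao and Zhang (2025) study how much excitation the gradient recursion needs in order to reach $\beta$.

Several tools are borrowed. Building a Lyapunov function from orbits goes back to Rota and Strang (1960). The rotation is the geometric phase of Pancharatnam (1956) and Berry (1984). The argument on squared steps in Theorem 4.1 is of Sard type; compare Besicovitch and Schoenberg (1961) and Bates (1993). The insertion of points in Lemma 5.3 adapts a device of Young (1936).

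In summary, the reduction holds in every finite dimension, and it is made explicit for all models with two or three parameters and for particular models with more.

## 2. Notation and assumptions.

**2.1 NOTATION.** The letter $C$ denotes constants which may change from line to line. A *$\delta$-sequence* is a finite sequence whose consecutive terms are at most $\delta$ apart. We use two standard facts about compact metric spaces. Such a space is connected if any two points are joined by a $\delta$-sequence for every $\delta>0$. If it is totally disconnected, the diameters of its $\delta$-sequences tend to 0 with $\delta$.

**2.2 ASSUMPTION.** Throughout, $U$ is a bounded map from a set $S$ into $R^k\setminus\{0\}$ whose range spans $R^k$. We identify $z\in R^k$ with the function $z(s)=\langle z,U(s)\rangle$.

**2.3 ASSUMPTION.** Let $\mathcal F_n$ be increasing $\sigma$-algebras, with $\beta_n$ and $U_n=U(s_n)$ measurable with respect to $\mathcal F_n$. Put $\theta_n=\langle\beta,U_n\rangle$, $X_n=\langle\beta_n,U_n\rangle$ and $M_n=E^{\mathcal F_n}Y_n$. Suppose
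$$\beta_{n+1}=\beta_n-a_nY_nU_n$$
for numbers $a_n\ge0$ with $\sum a_n^2<\infty$. Suppose that for constants $A$ and $\sigma$,
$$M_n(X_n-\theta_n)\ge0,\qquad |M_n|\le A(1+|X_n-\theta_n|),\qquad E^{\mathcal F_n}(Y_n-M_n)^2\le\sigma^2 .$$
These are Ruppert's sign, growth and variance conditions, with $M_n=R_n(X_n)$. The covariates may depend on the past.

**2.4 DEFINITION.** Let $P_s$ be the orthogonal projection onto $\{z:z(s)=0\}$. Let $\mathcal G=\mathcal G(S)$ be the closure of the set of finite products of the $P_s$, the identity included. It is a compact semigroup of contractions, closed under transposition.

Write $y\sim y'$ if $\|y\|=\|y'\|$ and $y'=By$ for some $B\in\mathcal G$. In that case $\langle B^Ty',y\rangle=\|y\|^2$ and $\|B^Ty'\|\le\|y\|$, so $B^Ty'=y$. Thus $\sim$ is an equivalence relation. Let $[y]$ be the class of $y$. We call $U$ *rigid* if every class is a single point.

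A *chain* is a sequence $z_0,\dots,z_N$ with $z_i=P_{s_i}z_{i-1}$. Its *loss* is
$$e=\|z_0\|^2-\|z_N\|^2=\sum\|z_i-z_{i-1}\|^2 .$$
A *crossing set* is a closed set which contains every $z$ having two zeros $s,s'$ with $U(s),U(s')$ independent. Finally, $D$ is the closure of $\{\pm U(s)/\|U(s)\|:s\in S\}$.

**2.5 REMARK.** The powers of a product of finitely many orthogonal projections converge to the projection onto the intersection of their ranges (Halperin (1962)). Hence $\mathcal G$ contains the projection onto the functions vanishing on any given finite subset of $S$. Also, $\mathcal G$ depends only on $D$, so in the examples below $S$ may be replaced by its closure.

**2.6 DEFINITION.** A set $J\subset R$ is *porous* if, for some $c>0$, every bounded interval $I$ contains an interval of length $c|I|$ disjoint from $J$. A metric space is *uniformly disconnected* if, for some $C$ and all $\delta$, its $\delta$-sequences have diameter at most $C\delta$.

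On the line the two properties are equivalent, with constants depending only on each other. Porosity passes to closures and finite unions. Uniform disconnectedness passes to subsets, finite products and bi-Lipschitz images.

**2.7 EXAMPLE.** In the *polynomial model of degree $d$*, which is Ruppert's Example 2.8, $S\subset R$ is bounded and has more than $d$ points. The coordinates of $U$ are any basis of the polynomials of degree at most $d$. For $0<r\le\frac12$, the Cantor set of ratio $r$ is
$$K_r=\Big\{(1-r)\sum_{i\ge0}\epsilon_ir^i:\ \epsilon_i\in\{0,1\}\Big\}.$$
Thus $K_{1/3}$ is the ternary set and $K_{1/2}=[0,1]$.

## 3. General results.

**3.1 LEMMA.** *Every class is compact and connected. Moreover $[y]=\{y\}$ if, for some ball centered at $y$, the end points of chains which start at $y$ and stay in the ball tend to $y$ as their loss tends to 0.*

PROOF. Compactness of $\mathcal G$ shows that $[y]$ is compact. It also shows that chains from $y$ stay uniformly close to $[y]$ when their loss is small. If $y'\sim y$, there are chains from $y$ whose end points tend to $y'$ and whose losses, and therefore steps, tend to 0. Hence $y$ and $y'$ are joined by $\delta$-sequences in $[y]$ for every $\delta$.

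If $y'\ne y$, stop these chains when they first leave a sufficiently small fixed ball about $y$. The stopped chains violate the stated condition. ∎

**3.2 THEOREM.** (i) *Under Assumption 2.3, with probability 1 the sequence $\beta_n-\beta$ is bounded and all its limit points lie in one class. In particular, if $U$ is rigid then $\beta_n$ converges with probability 1.*

(ii) *Suppose $U$ is not rigid, $a_n\ge0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Then there is a nonrandom sequence $\{s_n\}$ with the following property. Let $Y_n=X_n-\theta_n+\xi_n$, with $\xi_n$ independent and identically distributed with mean 0 and finite, possibly zero, variance. Then for Lebesgue almost every $\beta_1$, with probability 1, $\beta_n$ has no limit.*

(iii) *If two fixed distinct points are equivalent relative to each of the subsets $S_1\supset S_2\supset\cdots$ of $S$, the sequence in (ii) can be chosen to lie eventually in every $S_m$.*

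PROOF. For $w\in R^k$ let $H_w$ be the convex hull of the compact set $\mathcal Gw$, and put $\psi(z)=\operatorname{dist}(z,H_w)^2$. This function is convex and differentiable, and
$$\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle+\|v\|^2. \tag{1}$$
The contraction $P_s$ maps $H_w$ into itself, so $\psi(P_sz)\le\psi(z)$. Thus on each line parallel to $U(s)$, $\psi$ is least where $z(s)=0$. It follows that $\langle\nabla\psi(z),U(s)\rangle$ is nonnegative, zero or nonpositive according as $z(s)$ is positive, zero or negative.

Put $z_n=\beta_n-\beta$. Since $z_n(s_n)=X_n-\theta_n$, we have $M_n\langle\nabla\psi(z_n),U_n\rangle\ge0$. By (1) and the inequality $\|z\|\le\|w\|+\psi(z)^{1/2}$,
$$E^{\mathcal F_n}\psi(z_{n+1})\le(1+Ca_n^2)\psi(z_n)+Ca_n^2 .$$
By Robbins and Siegmund (1971), a nonnegative adapted sequence satisfying such an inequality with $\sum a_n^2<\infty$ has a finite limit almost surely.

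Apply this to a countable dense set of $w$. Since $\operatorname{dist}(z,H_w)$ is 1-Lipschitz in $w$, with probability 1 the sequence $\operatorname{dist}(z_n,H_w)$ converges for all $w$. Taking $w=0$ shows that $\|z_n\|$ converges. If $y,y'$ are limit points, taking $w=y$ shows that $y'\in H_y$. Every point of $\mathcal Gy$ has norm at most $\|y\|=\|y'\|$, so strict convexity of the norm gives $y'\in\mathcal Gy$. This proves (i).

Statement (ii) is the case $S_m=S$ of (iii). Let $y,y'$ be the two points. Here
$$z_n=\Phi_nz_1+\eta_n,\qquad \Phi_n=(I-a_{n-1}U_{n-1}U_{n-1}^T)\cdots(I-a_1U_1U_1^T),$$
where $\eta_n$ does not depend on $z_1$. If the covariate is held at $s$ from any time on, the product of the corresponding factors tends to $P_s$. So, starting at any time, a finite block of covariates from $S_m$ can approximate any element of $\mathcal G(S_m)$.

Let the $m$th block approximate, within $\epsilon2^{-m}$, an element taking $y$ to $y'$ if $m$ is odd and $y'$ to $y$ if $m$ is even. For small $\epsilon$, the vectors $\Phi_ny$ at the ends of the blocks are alternately within $\|y-y'\|/3$ of $y'$ and of $y$. Thus $\Phi_ny$ diverges. For each realization of the errors, each line parallel to $y$ therefore contains at most one $z_1$ for which $z_n$ converges. Fubini's theorem completes the proof. ∎

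**3.3 REMARK.** Rigidity is also equivalent to convergence of all sequences $P_{s_n}\cdots P_{s_1}z$. Indeed, any two limit points of such a sequence are equivalent, and the block construction gives the converse. By the theorem of Práger quoted above, $U$ is therefore rigid whenever $S$ is finite.

The next lemma controls a chain which stays away from the crossings.

**3.4 LEMMA.** *Let $V$ be a crossing set. Let $z_0,\dots,z_N$ be a chain of loss $e$, with $z_0(s_0)=0$ for some $s_0\in S$. Suppose $\rho=\operatorname{dist}(z_0,V)>0$ and $\|z_i-z_0\|\le\rho/10$ for all $i$. Then the signs of $u_i=\pm U(s_i)/\|U(s_i)\|$ can be chosen so that*
$$\|u_i-u_j\|\le2\|z_i-z_j\|/\rho. \tag{1}$$
*With $h=\langle z_N,u_0\rangle$,*
$$\|z_N-z_0\|^2\le C(e+h^2), \tag{2}$$
*and for every 1-Lipschitz map $g$ from the points of the chain to $R^k$,*
$$\Big|\sum_{i=1}^N\langle g(z_i)-g(z_0),z_i-z_{i-1}\rangle\Big|\le C(e+h^2). \tag{3}$$
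*Here $C$ depends only on $k$.*

PROOF. By scaling take $\rho=1$. If the hyperplanes $u_i^\perp$ and $u_j^\perp$ meet at an angle $\gamma>0$, the distance from $z_i$ to their intersection is $|\langle z_i,u_j\rangle|/\sin\gamma$. This distance is at least $9/10$, and $|\langle z_i,u_j\rangle|\le\|z_i-z_j\|$. So $\sin\gamma\le\frac{10}9\|z_i-z_j\|$. Choosing $\langle u_i,u_0\rangle>0$ gives (1).

We may assume $g(z_0)=0$. Put $v(z_i)=u_i/\langle u_i,u_0\rangle$. Extend $v$ and $g$, coordinate by coordinate, to maps on $R^k$ with bounds and Lipschitz constants at most $C$, keeping $\langle v,u_0\rangle\equiv1$. Let $\phi_t$ be the flow of $v$, and define
$$G(z)=\int_{-\langle z,u_0\rangle}^0\langle g,v\rangle(\phi_tz)\,dt .$$
On the slab $|\langle z,u_0\rangle|\le1$ the function $G$ has Lipschitz constant at most $C$. Its derivative along the flow is $\langle g,v\rangle$.

Now $z_i-z_{i-1}=c_iv(z_i)$ with $\sum c_i^2\le e$, and $\phi_{-c_i}z_i=z_{i-1}+O(c_i^2)$. Therefore
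$$G(z_i)-G(z_{i-1})=\langle g(z_i),z_i-z_{i-1}\rangle+O(c_i^2).$$
Also $G(z_0)=0$ and $|G(z_N)|\le C|h|(\|z_N-z_0\|+|h|)$. So the left side of (3) is at most
$$C(e+h^2+|h|\,\|z_N-z_0\|).$$
For $g(z)=z-z_0$ that side equals $\frac12(\|z_N-z_0\|^2+e)$. This gives (2), and then (3). ∎

**3.5 COROLLARY.** *If $D$ is totally disconnected and $y$ lies outside a crossing set, then $[y]=\{y\}$.*

PROOF. Consider a chain of loss $e$ from $y$ which stays within $\operatorname{dist}(y,V)/30$ of $y$. Its first step is at most $e^{1/2}$, and Lemma 3.4 applies to $z_1,\dots,z_N$. By (3.4.1), $u_1,\dots,u_N$ is a $Ce^{1/2}$-sequence in $D$. Hence $\langle z_N,u_1\rangle=\langle z_N,u_1-u_N\rangle\to0$ as $e\to0$. Now use (3.4.2) and Lemma 3.1. ∎

## 4. Restriction to two or three parameters.

**4.1 THEOREM.** *Let $k=2$ or $3$. Let $Z$ be the closure of the set of unit vectors which are orthogonal to $k-1$ independent vectors $U(s)$. Then $U$ is rigid if and only if $Z$ is totally disconnected.*

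PROOF. Suppose $Z$ is totally disconnected. If $k=2$, then $D$ is a rotation of $Z$ and $\{0\}$ is a crossing set, so Corollary 3.5 applies.

Let $k=3$. We first show that $D$ is totally disconnected. Otherwise some $u_0\in D$ lies in arbitrarily small continua $\Gamma\subset D$ with more than one point. Choose $v,w\in D$ with $u_0,v,w$ independent. For small $\Gamma$, the normalized vector products $u\times v$ and $u\times w$ are continuous maps of $u\in\Gamma$ into $Z$, so they are constant. Then $\Gamma$ lies in
$$\operatorname{span}(u_0,v)\cap\operatorname{span}(u_0,w)=Ru_0,$$
which is impossible.

The cone over $Z$ is a crossing set. By Corollary 3.5, a class with more than one point would lie in a multiple of $Z$. Since classes are connected, there is none.

Conversely, let $\Gamma\subset Z$ be a continuum with more than one point, regarded as a subset of the unit sphere of $R^3$. Fix $y\in\Gamma$. For $w\in\Gamma$ let $F(w)$ be the infimum of $\sum\|y_i-y_{i-1}\|^2$ over finite sequences in $\Gamma$ from $y$ to $w$. Then
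$$|F(w)-F(w')|\le\|w-w'\|^2. \tag{1}$$
In particular $F$ maps sets of area zero to sets of length zero.

Let $w$ be a point of area density 1 of $\Gamma$, and fix $m$. If $w'\in\Gamma$ is close enough to $w$, divide the arc from $w$ to $w'$ into $m$ equal parts. Each division point is within $\|w-w'\|/m$ of $\Gamma$. Using (1) $m$ times gives $|F(w)-F(w')|\le C\|w-w'\|^2/m$.

Thus for every $\eta>0$, all small discs $B$ centered at $w$ satisfy $\operatorname{diam}F(B\cap\Gamma)\le\eta\operatorname{area}(B)$. By the density theorem and Vitali's covering theorem, disjoint discs of this kind cover $\Gamma$ up to a set of area zero. So the interval $F(\Gamma)$ has length at most $4\pi\eta$. Hence $F\equiv0$.

By Remark 2.5, $ww^T\in\mathcal G$ for every $w\in Z$. The product of these projections along a sequence from $y$ to $w$ maps $y$ to
$$w\prod\big(1-\tfrac12\|y_i-y_{i-1}\|^2\big).$$
Since $F(w)=0$, it follows that $y\sim w$ for all $w\in\Gamma$. ∎

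**4.2 COROLLARY.** *The polynomial model of degree 1 or 2 is rigid if and only if the closure of $S$ contains no interval. In particular, under Assumption 2.3, $\beta_n$ converges with probability 1 in these models if $\{s_n\}$ is nonrandom and convergent.*

PROOF. An element of $Z$ is determined, up to sign, by its $d$ zeros in increasing order. So $Z$ is homeomorphic to two copies of a subset of $\bar S^d$. It contains an arc if $\bar S$ contains an interval, and is totally disconnected otherwise. For the last statement, let $S$ consist of the $s_n$ and three further points. ∎

**4.3 EXAMPLE.** With two covariates, a countable compact $S$ need not give rigidity. Let $U(s)=(1,s^{(1)},s^{(2)})^T$. Let $S$ consist of the origin and the points $\rho_m(\cos m,\sin m)$, where $\rho_m>0$ tends to 0 at any rate. Then $Z$ contains the circle of all unit vectors with $z(0)=0$.

## 5. Four or more parameters.

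**5.1 FOREWORD.** Functions with $k-2$ prescribed independent zeros form a plane. Lemma 5.2 shows how small loops of such planes can produce a rotation. Lemma 5.3 gives conditions under which no sequence of covariates can do so.

**5.2 LEMMA.** *Let $E(p)$, for $p$ near $p_0\in R^j$, be planes in $R^k$ with smooth orthonormal bases $b_1(p),b_2(p)$ and orthogonal projections $\Pi(p)$. Let $\omega$ be the differential form $\langle db_1,b_2\rangle$.*

(i) *Suppose there are closed polygons, shrinking to $p_0$, at whose vertices $\Pi(p)\in\mathcal G$. Suppose $\vartheta=\oint\omega$ is nonzero and tends to 0, and the sum of the squared sides is $o(|\vartheta|)$. Then every $y\in E(p_0)$ is equivalent to its rotations in $E(p_0)$ through one radian.*

(ii) *Let $f_1,f_2$ be any smooth basis of $E(p)$ and let $Q=I-\Pi(p_0)$. Then $d\omega(\partial_1,\partial_2)\neq0$ at $p_0$ if and only if, at $p_0$,*
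$$\langle Q\partial_1f_1,Q\partial_2f_2\rangle\ne\langle Q\partial_2f_1,Q\partial_1f_2\rangle. \tag{1}$$

PROOF. The map $\Pi(p'):E(p)\to E(p')$ has matrix $(\langle b_a(p'),b_c(p)\rangle)_{a,c}$. By Taylor's theorem it is within $C\|p'-p\|^2$ of the rotation through $-\int_p^{p'}\omega$. Errors add in a product of contractions, so the product round a polygon is within $o(|\vartheta|)$ of the rotation through $-\vartheta$. Raise it to the power $\lfloor1/|\vartheta|\rfloor$ and pass to a convergent subsequence. The limit lies in $\mathcal G$ and rotates $E(p_0)$ through one radian. Symmetry of $\sim$ gives the other sense of rotation.

For (ii), the derivatives of $b_1$ and $b_2$ have mutually orthogonal components in $E(p_0)$. Hence
$$d\omega(\partial_1,\partial_2)=\langle Q\partial_2b_1,Q\partial_1b_2\rangle-\langle Q\partial_1b_1,Q\partial_2b_2\rangle .$$
A smooth change of basis multiplies the right side by its determinant. ∎

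**5.3 LEMMA.** *Suppose the constant function 1 belongs to the model, and the sets $z(S)$, $z\in R^k$, are porous with a common constant. Let $V$ be a crossing set. Then $[y]=\{y\}$ in each of the following cases.*

(i) *$y\notin V$.*

(ii) *$y\in V$, and on a neighborhood $O$ of $y$ there is a Lipschitz family of orthogonal projections $\Pi(z)$ with these properties: $\Pi(z)z=z$; $\Pi(z)U(s)=0$ whenever $z(s)=0$; and $\{\Pi(z):z\in V\cap O\}$ is uniformly disconnected.*

PROOF. Consider first a chain as in Lemma 3.4. The range of $U$ is bounded and lies in a hyperplane which misses the origin. So (3.4.1) gives
$$\|U(s_i)-U(s_{i-1})\|\le C\|z_i-z_{i-1}\|/\rho .$$
Since
$$z_N(s_i)-z_N(s_{i-1})=\langle z_N-z_{i-1},U(s_i)-U(s_{i-1})\rangle+z_{i-1}(s_i),$$
the numbers $z_N(s_i)$ form a $Ce^{1/2}$-sequence in $z_N(S)$. The last of them is 0. By porosity $|z_N(s_0)|\le Ce^{1/2}$, that is, $h^2\le Ce$. Hence
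$$\|z_N-z_0\|^2\le Ce. \tag{1}$$
As in Corollary 3.5, this proves (i).

Now assume (ii), and let the same chain lie in $O$. We have $\Pi(z_i)(z_i-z_{i-1})=0$ for each $i$. So (3.4.3), applied to the rows of $\Pi$, gives $\|\Pi(z_0)(z_N-z_0)\|\le Ce$.

Append one more step, of any size, to a point $z'\in O$, and let $e'$ be the new loss. Then $\|z'-z_0\|^2\le Ce'$. Also
$$z'-\Pi(z')z_0=\Pi(z')(z_N-z_0),$$
which differs from $\Pi(z_0)(z_N-z_0)$ by at most $C\|z'-z_0\|\,\|z_N-z_0\|$. Thus
$$\|z'-z_0\|^2+\|z'-\Pi(z')z_0\|\le Ce'. \tag{2}$$
Both (1) and (2) also hold when $\rho=0$, for then $z_N=z_0$.

Next take any chain of loss $e$ which starts at $y$ and stays in a small ball about $y$. Choose the ball so that the concentric closed ball of twice the radius lies in $O$. Let $y_0$ be the point reached after the first step. Let $y_j$ be the first point after $y_{j-1}$ whose distance from $y_{j-1}$ exceeds $\operatorname{dist}(y_{j-1},V)/10$. Suppose this process ends with $y_m$. By (1), the end of the chain is within $Ce^{1/2}$ of $y_m$.

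Put $l_j=\|y_j-y_{j-1}\|$ and $\Pi_j=\Pi(y_j)$. By (2),
$$\sum l_j^2\le Ce,\qquad \|y_m-\Pi_m\cdots\Pi_0y_0\|\le Ce. \tag{3}$$
Both $y_{j-1}$ and $y_j$ are within $11l_j$ of $V\cap O$. Uniform disconnectedness therefore gives
$$\|\Pi_b-\Pi_a\|\le C\max_{a<j\le b}l_j\qquad(a<b). \tag{4}$$

For an integer $\nu$, let $J_\nu$ consist of $0$, $m$, and the indices $j-1$ and $j$ for all $j$ with $l_j>2^{-\nu}$. The ordered product of the $\Pi_j$ over $J_\nu$ is $\Pi_m\Pi_0$ for very negative $\nu$. It is the full product for large $\nu$.

Pass from $J_\nu$ to $J_{\nu+1}$ by inserting one index at a time. When $c$ is inserted between neighbors $a$ and $b$, all $l_j$ with $a<j\le b$ are at most $2^{-\nu}$. By (4), the product changes by at most
$$\|\Pi_b(I-\Pi_c)\Pi_a\|\le\|\Pi_b-\Pi_c\|\,\|\Pi_a-\Pi_c\|\le C4^{-\nu}.$$
The number of insertions is at most twice the number of $j$ with $2^{-\nu-1}<l_j\le2^{-\nu}$. Summing over $\nu$,
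$$\|\Pi_m\cdots\Pi_0-\Pi_m\Pi_0\|\le C\sum l_j^2 .$$
With (3) and (4) this yields $\|y_m-y_0\|\le C(e+e^{1/2})$. Lemma 3.1 completes the proof. ∎

**5.4 THEOREM.** *Let $J\subset R$ be bounded, with at least two points. Let $S=\{0,1\}\times J$, and let the model consist of one straight line in $t\in J$ for each group $g\in\{0,1\}$.*

(i) *The map $U(g,t)=(1-g,(1-g)t,g,gt)^T$ is rigid if and only if $\bar J$ contains no interval.*

(ii) *The map $U(g,t)=(1,t,g,gt)^T$ is rigid if and only if $J$ is porous.*

PROOF. We may take $J$ compact. In (i) the two groups act separately on two orthogonal planes, so Corollary 4.2 applies.

For (ii), let $\chi_0,\chi_1$ be the indicators of the groups. Let $E(p)$ be the plane of functions vanishing at $(0,p_1)$ and $(1,p_2)$. It has the basis
$$f_1=(t-p_1)\chi_0,\qquad f_2=(t-p_2)\chi_1 .$$
The projection onto it is a locally bi-Lipschitz function of $p$.

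Suppose $J$ is porous. Each $z(S)$ is a union of two affine images of $J$, so Lemma 5.3 is available. Let $V$ consist of those $z$ for which both lines have a zero in $J$, or one line vanishes identically. This is a crossing set.

If $y\in V$ and neither line vanishes identically, let $p(z)$ be the pair of zeros of $z$, for $z$ near $y$. Let $\Pi(z)$ project onto $E(p(z))$. Since $J^2$ is uniformly disconnected, Lemma 5.3(ii) applies.

If one line of $y$ vanishes identically and the other has no zero in $J$, then every chain from $y$ with small loss is constant. So again $[y]=\{y\}$.

The remaining $y\in V$ of a given positive norm form four disjoint copies of $J$. This set is totally disconnected, so it contains no class with more than one point. Thus $U$ is rigid.

Suppose $J$ is not porous. For every $\eta>0$ there is then an interval $I$ in which $J$ has no gap of length $\eta|I|$. By passing to subintervals and a subsequence, we may let these intervals shrink to a point $t_0$ as $\eta\to0$. Inside $I^2$ there is a square of area at least $|I|^2/4$ whose boundary is a polygon with vertices in $J^2$ and with squared sides summing to $O(\eta|I|^2)$.

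By Green's theorem and Lemma 5.2, it remains to check (5.2.1) at $p_0=(t_0,t_0)$. Its right side is 0 and its left side is $\langle Q\chi_0,Q\chi_1\rangle$. The vectors $Q\chi_0,Q\chi_1$ form the basis of $E(p_0)^\perp$ dual to $U(0,t_0),U(1,t_0)$. The latter vectors have inner product $1+t_0^2\neq0$, so the former are not orthogonal either. ∎

**5.5 THEOREM.** *The polynomial model of degree 3 is rigid if $S+S=\{s+s':s,s'\in S\}$ is porous.*

PROOF. Take $S$ compact. It is porous, since $S+S$ contains a translate of it.

We first show that the sets $z(S)$ are uniformly porous. A nonconstant $z$ has at most three intervals of monotonicity, so it suffices to treat the part of $S$ in one of them, say $T$. Let $I$ be a bounded interval. If $z(T)$ covers less than half of $I$, there is a gap of length $|I|/4$. Otherwise the interval $I'=T\cap z^{-1}(I)$ contains a gap $I''$ of $S$ with $|I''|\ge c|I'|$. Then $|z(I'')|\ge c'|z(I')|$, with $c'>0$ depending only on $c$. This follows by rescaling $I'$ to $[0,1]$ and using equivalence of norms on polynomials modulo constants. So $z(I'')$ is the required gap.

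Next we show that
$$\mathcal P=\{(s+s',ss'):s,s'\in S\}$$
is uniformly disconnected. Along a $\delta$-sequence in $\mathcal P$, the first coordinate stays within $C\delta$ of its initial value $\lambda$. The second is then within $C\delta$ of the image of $S$ under $t\mapsto t(\lambda-t)$. That image is uniformly porous, so the second coordinate also varies by at most $C\delta$.

Let $V$ be the crossing set of all $z$ divisible by $(t-s)(t-s')$ for some $s,s'\in S$. Suppose $y=qw\in V$, where $q$ is such a quadratic and $w$ has degree at most 1 and no zero in $S$. Since $q$ and $w$ are coprime, the inverse function theorem gives a smooth factorization $z=q_zw_z$ near $y$. Here $q_z$ is a monic quadratic and $w_z$ has no zero in $S$.

Let $\Pi(z)$ project onto the multiples of $q_z$. This projection is a locally bi-Lipschitz function of the coefficients of $q_z$. For $z\in V$, the sum and product of the zeros of $q_z$ form a point of $\mathcal P$. Hence Lemma 5.3(ii) gives $[y]=\{y\}$.

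Together with Lemma 5.3(i), this shows that a class with more than one point consists of cubics with all three zeros in $S$. Those of a given norm form a totally disconnected set, so there is no such class. ∎

**5.6 THEOREM.** *Let $d\ge3$ and $1/d\le r\le1/2$. The polynomial model of degree $d$ on $K_r$ is not rigid. Moreover, the sequence in Theorem 3.2(ii) can be chosen with $s_n\to0$.*

PROOF. Put $j=d-1$. For $p\in R^j$ let
$$q_p(t)=t^j-p_1t^{j-1}+p_2t^{j-2}-\cdots+(-1)^jp_j,$$
and let $E(p)$ have the basis $f_1=q_p$, $f_2=tq_p$. At $p_0=0$,
$$\partial_1f_1=-t^{j-1},\qquad \partial_2f_2=t^{j-1},\qquad \partial_1f_2=-t^j\in E(0).$$
The two sides of (5.2.1) are thus $-\|Qt^{j-1}\|^2$ and 0. So $\Omega=d\omega(\partial_1,\partial_2)$ is nonzero at the origin.

Let $\mathcal P$ be the compact set of $p$ for which all zeros of $q_p$ lie in $K_r$. The $j$-fold sum of $K_r$ is the attractor of the maps $x\mapsto rx+(1-r)i$, $0\le i\le j$. Since $rj\ge1-r$, it equals $[0,j]$. So for each $\lambda\in[0,j]$ there are lexicographically least and greatest points $p^-(\lambda)$ and $p^+(\lambda)$ of $\mathcal P$ with $p_1=\lambda$. These are bounded Borel functions of $\lambda$, and $p_2^+\ge p_2^-$.

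The inequality is strict on an interval. To see this, take $x_1,\dots,x_j\in K_r$ and compare the two lists of zeros
$$r^2x_1,\quad 1-r^2+r^2x_2,\quad r^2x_3,\ \dots,\ r^2x_j;$$
$$r(1-r)+r^2x_1,\quad 1-r+r^2x_2,\quad r^2x_3,\ \dots,\ r^2x_j .$$
They have the same sum, which ranges over an interval. Their values of $p_2$ differ by $r(1-r)\big(1-r+r^2(x_2-x_1)\big)>0$.

Let $N$ be large, let $\tau$ be uniform on $[0,1/N]$, and put $\lambda_i=\tau+i/N$ for $0\le i<jN$. Let
$$\Delta_i=\max_\pm\|p^\pm(\lambda_i)-p^\pm(\lambda_{i-1})\| .$$
Continuity of translation in $L^2$ gives $E\sum\Delta_i^2=o(N)$. The variable $N^{-1}\sum(p_2^+-p_2^-)(\lambda_i)$ is uniformly bounded and has a positive mean independent of $N$. By Markov's inequality we can therefore fix $\tau$, for each large $N$, so that for some fixed $c>0$,
$$N^{-1}\sum(p_2^+-p_2^-)(\lambda_i)\ge c,\qquad M:=1+\sum\Delta_i^2=o(N). \tag{1}$$

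Form the closed polygon which passes through the $p^-(\lambda_i)$ in increasing order and returns through the $p^+(\lambda_i)$. If $\tilde p^\pm$ are the piecewise linear interpolants, this polygon bounds the surface
$$(\lambda,x)\mapsto(1-x)\tilde p^-(\lambda)+x\tilde p^+(\lambda),\qquad 0\le x\le1 .$$
Let $L$ be a power of $r$ within a factor $1/r$ of $(NM)^{-1/2}$. Multiply the $a$th coordinate by $L^a$, for each $a$. This multiplies all zeros by $L$, and $LK_r\subset K_r$. Since $K_r$ has no isolated points, Remark 2.5 and continuity give $\Pi(p)\in\mathcal G(LK_r)$ at every vertex of the scaled polygon.

The squared sides of the scaled polygon have sum
$$O(L^2/N+L^4M)=O\big(L^3(M/N)^{1/2}\big)=o(L^3).$$
By Stokes' theorem on the scaled surface,
$$\oint\omega=(\Omega+o(1))L^3\int(\tilde p_2^+-\tilde p_2^-)\,d\lambda+O(L^4)+O\Big(L^5\sum\Delta_i\Big).$$
The three terms come from $dp_1\wedge dp_2$, from $dp_1\wedge dp_b$ with $b\ge3$, and from $dp_a\wedge dp_b$ with $2\le a<b$. The last is $O(L^4)$, because $\sum\Delta_i\le(jNM)^{1/2}$. By (1), $|\oint\omega|$ is therefore of exact order $L^3$.

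Lemma 5.2 now applies relative to each of the sets $S_m=r^mK_r$, always with the same plane $E(0)$. Theorem 3.2(iii) completes the proof. ∎

**5.7 COROLLARY.** *For $d=2$ and $d=3$, the polynomial model of degree $d$ on $K_r$ is rigid if and only if $r<1/d$.*

PROOF. For $d=2$ use Corollary 4.2. If $r<1/3$, then $K_r+K_r$ consists of three copies of itself, scaled by $r$ and lying in the disjoint intervals $[0,2r]$, $[1-r,1+r]$ and $[2-2r,2]$. It is therefore porous. Apply Theorems 5.5 and 5.6. ∎

**5.8 EXAMPLE.** Let $J=\{1,\frac12,\frac13,\dots\}$ in Theorem 5.4. The closure of $J$ contains no interval, but $J$ is not porous. The two maps $U$ describe the same family of root functions. With the first, the fitted lines converge almost surely under Assumption 2.3. With the second, there is a covariate sequence along which they fail to converge, in the sense of Theorem 3.2(ii). By Theorem 4.1, such dependence on the basis cannot occur with two or three parameters.

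**5.9 REMARK.** We have not determined whether the polynomial model on $K_r$ is rigid when $d\ge4$ and $r<1/d$. The proofs above do not cover infinite dimensional models.
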